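# Polynomial Estimation in Gaussian Channels at High SNR: Zariski Dimension, Seshadri Constants, and Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well polynomials of degree $n$ in $Y=X+t^{-1/2}N$ estimate $X\in\mathbb R^d$, for standard Gaussian noise $N$ and fixed $d$, as the signal-to-noise ratio $t$ grows. If $X$ has an exponential moment, then $t$ times the least mean-square error converges for each $n$. The limit decreases with $n$ to the expected dimension of the Zariski tangent space of the support at $X$. If $X$ is a nonconstant input with finitely many values, we obtain the logarithmic asymptotics of the error in every regime of the degree. For $n\to\infty$ with $n=o(t)$, the error is $(n/t)^{(\varepsilon+o(1))n}$, where $\varepsilon$ is the multipoint Seshadri constant of the constellation. For $n\sim\theta t$, the error exponent is twice the mountain-pass level of a weighted pluricomplex Green function. The exponent of the conditional expectation is attained if and only if $n/t\to\infty$. Square QAM maximizes $\varepsilon$ among planar constellations of its size. By the recent proof of Nagata's conjecture, so does almost every planar constellation with at least ten points.

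## 1 Introduction

We study the cost of replacing the conditional expectation by a polynomial when the noise is small. Let
$$Y=X+\sigma N,\qquad t=\sigma^{-2},$$
where $X$ takes values in $\mathbb R^d$ and $N\sim\mathcal N(0,I_d)$ is independent of $X$. Write $\mathrm{mmse}(t)=\mathbb E|X-\mathbb E[X\mid Y]|^2$ and
$$\mathrm{pmmse}_n(t)=\min_q\ \mathbb E|X-q(Y)|^2,$$
the minimum being over polynomial maps of total degree at most $n$. If $E_n[X\mid Y]$ denotes the minimizer, then
$$\|\mathbb E[X\mid Y]-E_n[X\mid Y]\|_2^2=\mathrm{pmmse}_n(t)-\mathrm{mmse}(t).\tag{1}$$

Alghamdi and Calmon [1] proved for $d=1$ that (1) vanishes only when $X$ is Gaussian or constant. They also showed, for a class of bounded symmetric inputs, that it decays faster than any power of $n$. Both results concern a fixed noise level. At high SNR the MMSE itself tends to zero, and one wants to know whether polynomials keep pace with it. We address three questions.

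- **(Q1)** For which inputs are polynomials of bounded degree nearly optimal at high SNR?
- **(Q2)** For a finite constellation, how does the error depend jointly on the degree and the SNR?
- **(Q3)** Which constellations are best for a polynomial receiver?

For (Q1), recall that $\lim_t t\cdot\mathrm{mmse}(t)$, when it exists, is the MMSE dimension of Wu and Verdú [3]. Theorem 1 computes its polynomial counterpart for every input with an exponential moment:
$$\lim_{n\to\infty}\ \lim_{t\to\infty}\ t\cdot\mathrm{pmmse}_n(t)=\mathbb E[\dim T_X].\tag{2}$$
Here $T_x$ is the Zariski tangent space at $x$ of the smallest algebraic set containing the support. Suppose that $X$ has a positive $C^1$ density on a compact connected analytic manifold. Then bounded degree is nearly optimal exactly when the manifold lies in an algebraic set of the same dimension, while degree $O(\log t)$ always suffices (Corollary 1).

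For (Q2), let $X$ take $M\ge2$ values, with minimum distance $\Delta$ and Seshadri constant $\varepsilon$ (Definition 1). Theorems 2 and 3 give the following as $t\to\infty$.

| Degree | $\mathrm{pmmse}_n(t)$ |
|---|---|
| $n$ fixed | $(c_n+o(1))\,t^{-k_n}$, with $c_n>0$ and $k_n/n\to\varepsilon$ |
| $n\to\infty$, $n/t\to0$ | $(n/t)^{(\varepsilon+o(1))n}$ |
| $n/t\to\theta\in(0,\infty)$ | $e^{-(\Lambda(\theta)+o(1))t}$, with $0<\Lambda(\theta)<\Delta^2/8$ |
| $n/t\to\infty$ | $e^{-(\Delta^2/8+o(1))t}$ |

The function $\Lambda$ is given in Definition 2. Since $\mathrm{mmse}(t)=e^{-(\Delta^2/8+o(1))t}$, the first three rows also describe the approximation error (1).

The constant $\varepsilon$ depends neither on the probabilities nor on the minimum distance, and it is invariant under invertible affine maps. It measures how often algebraic curves of low degree can pass through the constellation. Thus (Q3), for sublinear degree, is the problem of maximizing a Seshadri constant. The values for 16-QAM, 16-PSK and 16-PAM are $1/4$, $1/8$ and $1/16$, and $1/4$ is the best possible for sixteen points in the plane (Corollary 2).

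The closest earlier work is [2]. It shows that the scalar PMMSE is a rational function of $t$, asymptotic to $1/t$ when $X$ takes more than $n$ values. It also observes that cancellations change the order of decay for a binary input. Theorem 2 identifies that order for finite inputs in any dimension. Precise high-SNR asymptotics of the unconstrained MMSE of scalar constellations appear in [4]. Polynomial estimators also serve as a model of efficient computation [5], and as denoisers in diffusion models, both piecewise [6] and for data on manifolds [7]. To our knowledge, neither (2) nor a connection between estimation error and Seshadri constants has appeared before.

Several of our tools are borrowed. Lemma 1 is in the spirit of the least-term construction of de Boor and Ron [8], and moment matrices are known to detect the Zariski closure of a support [9]. Seshadri constants, and their use with Hörmander's $L^2$ estimates, are due to Demailly [10]. Their relatives have been studied through Green functions by Coman and Nivoche [11, 12]. Section 4 uses Siciak's weighted extremal function [13] and adapts the $\bar\partial$ proof of the Bernstein–Walsh theorem (see [14]).

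### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm of a real or complex vector or matrix, and $\|Z\|_2^2=\mathbb E|Z|^2$. The real polynomials in $d$ variables of degree at most $n$ form the space $\mathscr P_n$, and $\mathscr P_n(Y)=\{p(Y):p\in\mathscr P_n\}$. The Jacobian of a map $q$ is $\nabla q$. The support of $X$ is $S$. "Plurisubharmonic" is abbreviated to psh.

The constants $C$ may change from line to line. They may depend on the law of $X$ and on auxiliary parameters already fixed, but never on $n$ or $t$.

### 1.2 Assumptions

Throughout, $d$ and the law of $X$ are fixed, $n\ge1$, and $t\ge1$. In Section 2 we assume that $\mathbb E[e^{c|X|}]<\infty$ for some $c>0$. In Sections 3 and 4 we assume that $S=\{x_1,\dots,x_M\}$ with $M\ge2$. The probabilities of these points are arbitrary positive numbers.

## 2 Polynomial MMSE Dimension

We first identify the limit of the space $\mathscr P_n(Y)$ as $\sigma\to0$. The limit is larger than $\mathscr P_n(X)$, because a polynomial that vanishes on $S$ can be rescaled to reveal part of the noise.

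Fix $n$. Let $\mathscr F_j$ consist of those $p\in\mathscr P_n$ whose partial derivatives of order less than $j$ all vanish on $S$. Thus $\mathscr F_0=\mathscr P_n$ and $\mathscr F_{n+1}=\{0\}$. Set
$$\ell_jp=\sum_{|\alpha|=j}\frac{\partial^\alpha p(X)}{\alpha!}N^\alpha,\qquad \mathscr H_n=\sum_{j=0}^n\ell_j(\mathscr F_j).$$

**Lemma 1.** *As $\sigma\to0$, the orthogonal projection of $L^2(X,N)$ onto $\mathscr P_n(Y)$ converges in norm to the projection onto $\mathscr H_n$.*

*Proof.* The kernel of $\ell_j$ on $\mathscr F_j$ is $\mathscr F_{j+1}$. Form a basis of $\mathscr P_n$ by choosing, for each $j$, a basis of a complement of $\mathscr F_{j+1}$ in $\mathscr F_j$. For a basis element $p$ at level $j$, Taylor's formula gives $\sigma^{-j}p(Y)\to\ell_jp$ in $L^2$. Limits at different levels have different degrees of homogeneity in $N$, so the limits form a basis of $\mathscr H_n$. The Gram matrices therefore converge to an invertible matrix, and the projections converge. ∎

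Let $\mathcal I$ be the ideal of real polynomials vanishing on $S$. For $x\in S$, the Zariski tangent space is
$$T_x=\{v\in\mathbb R^d:\ v\cdot\nabla p(x)=0\text{ for all }p\in\mathcal I\}.$$

**Theorem 1.** *Suppose that $X$ has an exponential moment. For each $n\ge1$ the limit $D_n=\lim_{t\to\infty}t\cdot\mathrm{pmmse}_n(t)$ exists, and $D_n$ decreases to $\mathbb E[\dim T_X]$ as $n\to\infty$.*

*Proof.* Since $X=Y-\sigma N$, the quantity $t\cdot\mathrm{pmmse}_n(t)$ is the squared distance from $N$ to $\mathscr P_n(Y)^d$. By Lemma 1,
$$D_n=\operatorname{dist}(N,\mathscr H_n^d)^2.$$
Clearly $D_n$ is nonincreasing. Let $\Pi_x$ be the orthogonal projection onto $T_x^\perp$.

Take $p\in\mathscr F_j$ with $j\ge1$. Each derivative of $p$ of order $j-1$ belongs to $\mathcal I$. Hence the symmetric form $\nabla^jp(x)$ vanishes whenever one of its arguments lies in $T_x$. It follows that every element of $\mathscr H_n$ is a function of $(X,\Pi_XN)$. Given $X$, the vector $(I_d-\Pi_X)N$ is centered and independent of $\Pi_XN$. Therefore
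$$D_n\ge\mathbb E|(I_d-\Pi_X)N|^2=\mathbb E[\dim T_X].$$

For the reverse inequality we may assume $\mathcal I\neq\{0\}$, since $D_n\le d$. Let $g=(g_1,\dots,g_s)$ generate $\mathcal I$, and let $J=\nabla g$. For $x\in S$ the rows of $J(x)$ span $T_x^\perp$, so $\Pi_x=J(x)^+J(x)$, where $J^+$ is the pseudoinverse.

If $A$ is a $d\times s$ matrix of polynomials, the entries of $Ag$ belong to $\mathcal I$, and $\nabla(Ag)=AJ$ on $S$. Thus $A(X)J(X)N\in\mathscr H_n^d$ for large $n$, and
$$\lim_n D_n\le\mathbb E|I_d-A(X)J(X)|^2.\tag{3}$$
The measure $|J|^2\,dP_X$ has an exponential moment, so polynomials are dense in its $L^2$ space. Hence (3) holds for every bounded Borel matrix $A$. Take $A=J^+\mathbf 1_{\{|J^+|\le R\}}$ and let $R\to\infty$. The right side tends to $\mathbb E|I_d-\Pi_X|^2=\mathbb E[\dim T_X]$. ∎

**Corollary 1.** *Let $\mathcal M\subset\mathbb R^d$ be a compact connected real-analytic submanifold without boundary, of dimension $k$ with $1\le k<d$. Let $\kappa$ be the dimension of the smallest real algebraic set containing $\mathcal M$. If $X$ has a positive $C^1$ density on $\mathcal M$, then $t\cdot\mathrm{mmse}(t)\to k$ and*
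$$\lim_{n\to\infty}\lim_{t\to\infty}\frac{\mathrm{pmmse}_n(t)}{\mathrm{mmse}(t)}=\frac\kappa k.$$
*Moreover, for a suitable constant $C$, the ratio tends to $1$ as $t\to\infty$ whenever $n\ge C\log t$.*

*Proof.* See Appendix A. ∎

For example, on the unit circle the cubic estimator $Y(3-|Y|^2)/2$ already gives $D_3=1$. The oval $\cosh x+y^2=2$ lies on no algebraic curve, so there $D_n=2$ for every $n$. On this oval, no polynomial of bounded degree improves on the estimator $Y$ to first order, although the conditional expectation halves its error.

## 3 Decay Rates for Constellations

For a finite input, (2) vanishes. We now find the rate at which the error decays.

**Definition 1.** For an irreducible complex algebraic curve $\Gamma\subset\mathbb C^d$, let $\mu(\Gamma)=\sum_j\operatorname{mult}_{x_j}\Gamma$ be its total multiplicity at the points of $S$. The *Seshadri constant* of $S$ is
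$$\varepsilon=\inf_{\Gamma\cap S\neq\emptyset}\frac{\deg\Gamma}{\mu(\Gamma)}.$$

For $d=1$ we have $\varepsilon=1/M$. We use two standard facts (see [15, §§1–2] and [16, §5.1]).

- **(S1)** $0<\varepsilon\le M^{-1/d}$.
- **(S2)** For $0<\lambda<\varepsilon$, there are positive integers $a,b$ with $b/a>\lambda$ and a polynomial map $P:\mathbb C^d\to\mathbb C^s$ of degree at most $a$ that vanishes to order at least $b$ at each $x_j$ and has no other zero.

Fact (S2) holds because, on the blow-up of $\mathbb P^d$ at $S$ with hyperplane class $H$ and exceptional divisor $E$, the class $aH-bE$ is ample when $0<b/a<\varepsilon$. Some multiple of it is therefore base-point free.

Let $k_n$ be the largest integer $k$ for which some $q\in\mathscr P_n^d$ satisfies
$$q(y)=x_j+O(|y-x_j|^k)\quad\text{as }y\to x_j,\text{ for every }j.\tag{4}$$
We have $1\le k_n\le n$: the identity map satisfies (4) with $k=1$, and no constant map does.

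**Theorem 2.** *Let $X$ take $M\ge2$ values. For every $\eta>0$ there is a constant $C$ such that, for all $1\le n\le t$,*
$$C^{-n}\left(\frac nt\right)^{(\varepsilon+\eta)(n-1)+1}\le\ \mathrm{pmmse}_n(t)\ \le\ C^n\left(\frac nt\right)^{(\varepsilon-\eta)n-C}.\tag{5}$$
*In particular, $\mathrm{pmmse}_n(t)=(n/t)^{(\varepsilon+o(1))n}$ if $n\to\infty$ and $n/t\to0$. For fixed $n$, there is $c_n>0$ such that $\mathrm{pmmse}_n(t)\sim c_nt^{-k_n}$. These exponents satisfy $k_n\le1+\varepsilon(n-1)$ and $k_n/n\to\varepsilon$.*

The proof uses two lemmas, which are needed again in Section 4. The first says that an accurate estimator is flat near the constellation and yet must vary along any path between two of its points. Put
$$Q(y)=\tfrac14\min_j|y-x_j|^2,\qquad y\in\mathbb R^d.$$

**Lemma 2.** *Let $q$ be the optimal estimator of degree at most $n$, and let $\delta=\mathrm{pmmse}_n(t)^{1/2}$. Then*
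$$|\nabla q(z)|\le C^n\sigma^{-1}\delta\qquad\text{for }z\in\mathbb C^d\text{ with }\operatorname{dist}(z,S)\le\sigma\sqrt n,\tag{6}$$
$$|\nabla q(y)|\le Cn^{(d+1)/2}\sigma^{-1}\delta\,e^{tQ(y)}\qquad\text{for }y\in\mathbb R^d.\tag{7}$$
*For every rectifiable path $\gamma\subset\mathbb C^d$ joining two distinct points of $S$,*
$$\Delta\le Cn^{d/2}\delta+\operatorname{length}(\gamma)\,\sup_\gamma|\nabla q|.\tag{8}$$

*Proof.* See Appendix B. ∎

The second lemma constructs estimators. Its polynomials have complex coefficients. Taking real parts of the coefficients does not increase the estimation error.

**Lemma 3.** *Let $\psi$ be psh on $\mathbb C^d$, with $\psi\le m\log(1+|z|)+O(1)$ for some $m\ge0$. Let $h:\mathbb C^d\to\mathbb C^d$ be smooth and compactly supported, with $\int|\bar\partial h|^2e^{-2\psi}<\infty$. Then there is a polynomial map $q$ of degree at most $m+1$ such that*
$$\int_{\mathbb C^d}\frac{|q-h|^2e^{-2\psi}}{(1+|z|^2)^2}\le\int_{\mathbb C^d}|\bar\partial h|^2e^{-2\psi}.\tag{9}$$

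*Proof.* Hörmander's theorem [17, Theorem 4.4.2], applied to each coordinate, gives a solution of $\bar\partial u=\bar\partial h$ with $\int|u|^2e^{-2\psi}(1+|z|^2)^{-2}\le\int|\bar\partial h|^2e^{-2\psi}$. The map $q=h-u$ is entire and satisfies (9). Also $\int|q|^2(1+|z|)^{-2m-4}<\infty$. The mean-value inequality on balls of radius $|z|/2$ gives $|q(z)|=O(|z|^{m+2-d})$. Hence $q$ is a polynomial of degree at most $m+1$. ∎

*Proof of Theorem 2.* Put $r=\sigma\sqrt n=(n/t)^{1/2}\le1$.

**Lower bound.** Choose $\Gamma$ with $\rho:=\deg\Gamma/\mu(\Gamma)\le\varepsilon+\eta$ and $\rho<1$, which is possible by (S1). A multiplicity never exceeds the degree, so $\Gamma$ contains at least two points of $S$.

Let $\nu:\widetilde\Gamma\to\mathbb P^d$ be the normalization of the projective closure of $\Gamma$. Then $\widetilde\Gamma$ is a compact connected Riemann surface. Let $Z=\nu^{-1}(S)$, and let $Z_\infty$ be the preimage of the hyperplane at infinity. In a local coordinate $\zeta$ centered at $p$,
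$$\operatorname{dist}(\nu,S)\asymp|\zeta|^{m_p}\quad(p\in Z),\qquad|\nu|\asymp|\zeta|^{-e_p}\quad(p\in Z_\infty),$$
where $\sum m_p=\mu(\Gamma)$ and $\sum e_p=\deg\Gamma$. Since $\rho\sum m_p=\sum e_p$, there is a harmonic function $G$ on $\widetilde\Gamma\setminus(Z\cup Z_\infty)$ with
$$G=\rho\log\operatorname{dist}(\nu,S)+O(1)\ \text{ near }Z,\qquad G=\log|\nu|+O(1)\ \text{ near }Z_\infty.$$
By compactness, the first relation holds on all of $\{\operatorname{dist}(\nu,S)\le1\}$.

Take $q$ and $\delta$ as in Lemma 2. The function
$$w=\log|(\nabla q)\circ\nu|-(n-1)G$$
is subharmonic, or identically $-\infty$, off $Z\cup Z_\infty$. It is bounded above near $Z_\infty$ because $\nabla q$ has degree at most $n-1$, so it extends subharmonically across $Z_\infty$.

On $\{\operatorname{dist}(\nu,S)=r\}$, (6) gives $e^w\le C^n\sigma^{-1}\delta\,r^{-\rho(n-1)}$. By the maximum principle, the same bound holds on the complement of $\{\operatorname{dist}(\nu,S)\le r\}$.

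Fix a smooth path in $\widetilde\Gamma\setminus Z_\infty$ whose image $\gamma$ joins two distinct points of $S$. The function $G$ is bounded above on this path. Using (6) directly for the part of $\gamma$ within distance $r$ of $S$, we obtain
$$\sup_\gamma|\nabla q|\le C^n\sigma^{-1}\delta\,r^{-\rho(n-1)}.$$
Now (8) gives $\delta\ge C^{-n}\sigma r^{\rho(n-1)}$. Since $\sigma=r/\sqrt n$, this is the lower bound in (5).

**Upper bound.** We may assume $\eta<\varepsilon$. Take $P,a,b$ from (S2) with $\lambda=\varepsilon-\eta$. Fix $r_0>0$ and a smooth compactly supported $h$ that equals $x_j$ on the complex ball $B(x_j,2r_0)$ for each $j$. Apply Lemma 3 with
$$\psi=\ell\log|P|,\qquad\ell=\lfloor(n-1)/a\rfloor.$$
The resulting $q$ has degree at most $n$. The right side of (9) is at most $C^n$, because $P$ has no zero on the support of $\bar\partial h$. Since $|P(z)|\le C|z-x_j|^b$ on $B(x_j,2r_0)$,
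$$\int_{B(x_j,2r_0)}|q-x_j|^2\,|z-x_j|^{-2b\ell}\le C^n.$$

Finiteness of this integral forces $q-x_j$ to vanish at $x_j$ to order at least $k:=\max(0,b\ell-d+1)$, and $k\ge\lambda n-C$. The mean-value inequality also gives $|q-x_j|\le C^n$ on $B(x_j,r_0)$. By Cauchy's estimates on the homogeneous parts,
$$|q(x_j+z)-x_j|\le C^n\sum_{i=k}^n|z|^i\qquad(z\in\mathbb C^d).$$
For $i\le n$ we have $\mathbb E|N|^{2i}\le(Cn)^i$. Hence $\|q(x_j+\sigma N)-x_j\|_2\le C^nr^k$. Squaring and averaging over $j$ completes the proof of (5).

**Fixed degree.** Let $q$ satisfy (4) with $k=k_n$. Then $\sigma^{-k}(q(Y)-X)\to\ell_kq$ in $L^2$. By Lemma 1,
$$t^k\,\mathrm{pmmse}_n(t)\to c_n:=\operatorname{dist}(\ell_kq,\mathscr H_n^d)^2.$$
If $c_n=0$, homogeneity in $N$ gives $\ell_kq=\ell_kp$ for some $p\in\mathscr F_k^d$. Then $q-p$ satisfies (4) with $k+1$, a contradiction. So $c_n>0$.

Letting $t\to\infty$ in (5) now gives $(\varepsilon-\eta)n-C\le k_n\le1+(\varepsilon+\eta)(n-1)$ for every $\eta>0$. The remaining claims follow. ∎

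**Corollary 2.**

1. *Let $m\ge2$. Every constellation of $m^d$ points in $\mathbb R^d$ has $\varepsilon\le1/m$ and $k_n\le1+\lfloor(n-1)/m\rfloor$. A product of $d$ sets of $m$ real points has $\varepsilon=1/m$ and $k_n\ge\lfloor(n+1)/m\rfloor$. Its exponent is thus within one of the best possible at every degree.*
2. *Any $M\ge4$ points on a circle in $\mathbb R^2$ have $\varepsilon=2/M$.*
3. *Let the $M$ points be drawn independently from a density on $\mathbb R^d$. Then almost surely $\varepsilon$ equals its largest possible value $M^{-1/d}$, provided that $d=2$ and $M\ge10$, or that $d\ge3$ and $M$ exceeds a threshold depending only on $d$.*

*Proof.* The upper bounds in 1 follow from (S1) and Theorem 2. For a product, Hermite interpolation in each coordinate achieves (4) with degree at most $mk-1$. Then $k_n/n\to\varepsilon$ gives $\varepsilon=1/m$.

In 2, the circle has ratio $2/M$. By Bézout's theorem, every other irreducible curve has $\mu(\Gamma)\le2\deg\Gamma$, so its ratio is at least $1/2$.

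For 3, we use the following recent results. In the stated ranges, $\varepsilon=M^{-1/d}$ for all $M$-tuples outside a countable union of proper algebraic subsets of $(\mathbb C^d)^M$. For $d=2$ this is Nagata's conjecture, proved in [18] (see also [19]). For $d\ge3$ it is proved in [20]. Each exceptional subset meets $(\mathbb R^d)^M$ in a Lebesgue-null set. ∎

**Remark 1.** Part 3 is the only statement in this paper that depends on the preprints [18]–[20]. As a check on part 1, a binary scalar input has $k_n=\lfloor(n+1)/2\rfloor$. The value $k_5=3$ agrees with the explicit formula in [2, eq. (26)].

## 4 An Error Exponent Theorem

When the degree is proportional to the SNR, the error is exponentially small in $t$. Its exponent is determined by the cheapest way to travel through $\mathbb C^d$ from one constellation point to another.

**Definition 2.** For $\theta>0$, let $\mathscr L_\theta$ be the class of psh functions $u$ on $\mathbb C^d$ with $u\le\theta\log(1+|z|)+O(1)$ and $u\le Q$ on $\mathbb R^d$. The weighted Green function is $V_\theta=\sup_{u\in\mathscr L_\theta}u$. Set
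$$\Lambda(\theta)=2\inf\big\{c:\ \text{two distinct points of }S\text{ lie in one connected component of }\{V_\theta<c\}\big\}.$$

The exponent of the conditional expectation is classical:
$$\mathrm{mmse}(t)=e^{-(\Delta^2/8+o(1))t}.\tag{10}$$
Nearest-neighbor decoding gives the upper bound. The lower bound follows by revealing whether $X$ belongs to a fixed closest pair.

**Theorem 3.** *Let $X$ take $M\ge2$ values. If $t\to\infty$ and $n/t\to\theta\in(0,\infty)$, then*
$$-\frac1t\log\mathrm{pmmse}_n(t)\to\Lambda(\theta).\tag{11}$$
*The function $\Lambda$ is continuous and nondecreasing, and $0<\Lambda(\theta)<\Delta^2/8$. It satisfies $\Lambda(\theta)\sim\varepsilon\theta\log(1/\theta)$ as $\theta\to0$, and $\Lambda(\theta)\to\Delta^2/8$ as $\theta\to\infty$. Consequently, polynomial estimators of degree $n=n(t)$ attain the exponent in (10) if and only if $n/t\to\infty$.*

We need two facts about $V_\theta$. The first is a regularity statement of a standard kind (compare [13]).

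**Lemma 4.** *The function $V_\theta$ is psh and uniformly continuous. It satisfies $V_\theta\ge0$, $V_\theta\le Q$ on $\mathbb R^d$, and $V_\theta=\theta\log(1+|z|)+O(1)$. For $0<\lambda\le1$ we have $\lambda V_\theta\le V_{\lambda\theta}\le V_\theta$.*

*Proof.* See Appendix C. ∎

**Proposition 1.** *We have $\Lambda(\theta)<\Delta^2/8$ for every $\theta>0$, and $\Lambda(\theta)\to\Delta^2/8$ as $\theta\to\infty$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 3.* Lemma 4 gives $\lambda\Lambda(\theta)\le\Lambda(\lambda\theta)\le\Lambda(\theta)$ for $0<\lambda\le1$. Hence $\Lambda$ is nondecreasing and continuous.

**Lower bound on the error.** Fix $\theta'>\theta$ and $c>\Lambda(\theta')/2$. The open set $\{V_{\theta'}<c\}$ contains a polygonal path $\gamma$ joining two distinct points of $S$. Take $q$ and $\delta$ as in Lemma 2, and let $A$ be the coefficient of $e^{tQ}$ in (7).

For large $t$ we have $n\le\theta't$. So either $\nabla q\equiv0$, or $t^{-1}\log(|\nabla q|/A)$ belongs to $\mathscr L_{\theta'}$. In both cases $|\nabla q|\le Ae^{tc}$ on $\gamma$. Then (8) gives $\Delta\le t^C\delta e^{tc}$ for large $t$. Letting $c\downarrow\Lambda(\theta')/2$ and $\theta'\downarrow\theta$ shows that the limit superior in (11) is at most $\Lambda(\theta)$.

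**Upper bound on the error.** Since $\mathrm{pmmse}_n(t)\le\mathbb E|X|^2$, we may assume $\Lambda(\theta)>0$. Fix $0<\theta'<\theta$ and $0<c<c'<\Lambda(\theta')/2$. Write $V=V_{\theta'}$, and let $\omega$ be its modulus of continuity.

The points $x_j$ lie in distinct components $\Omega_j$ of the bounded open set $\{V<c'\}$. Each $K_j=\Omega_j\cap\{V\le c\}$ is compact. Choose a smooth $h$, compactly supported in $\bigcup_j\Omega_j$, that equals $x_j$ near $K_j$. Then $V\ge c$ on the support of $\bar\partial h$.

Apply Lemma 3 with $\psi=tV$. It gives a polynomial map $q$ of degree at most $\theta't+1$, hence at most $n$ for large $t$, such that
$$\int\frac{|q-h|^2e^{-2tV}}{(1+|z|^2)^2}\le Ce^{-2tc}.\tag{12}$$

Fix $r\in(0,1)$ so small that $c_r:=c-\omega(r)>0$. For $y\in\mathbb R^d$, the mean-value inequality on the complex ball $B=B(y,r)$ gives
$$|q(y)-x_j|^2\le C\int_B|q-h|^2+C\int_B|h-x_j|^2.$$
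By (12), the first term is at most $C(1+|y|)^4e^{2tV(y)}e^{-2tc_r}$.

The second term is bounded, and it vanishes if $|y-x_j|^2/4\le c_r$. Indeed, in that case $V\le Q\le c_r$ on the segment from $x_j$ to $y$. The complex $r$-neighborhood of this segment is then a connected subset of $\{V\le c\}$ containing $x_j$, so it lies in $K_j$.

Integrating against the conditional density of $Y$ given $X=x_j$, we obtain
$$\mathbb E|q(x_j+\sigma N)-x_j|^2\le Ct^{d/2}e^{-2tc_r}\int_{\mathbb R^d}(1+|y|)^4e^{-2t(|y-x_j|^2/4-V(y))}\,dy+C\,\mathbb P(|N|^2>4tc_r).$$
We have $V(y)\le|y-x_j|^2/4$, so the integral is at most its value at $t=1$. That value is finite because $V$ grows logarithmically. The last probability is at most $Ct^{d/2}e^{-2tc_r}$.

Thus $\mathrm{pmmse}_n(t)\le Ct^{d/2}e^{-2tc_r}$. Let $r\downarrow0$, then $c\uparrow\Lambda(\theta')/2$, and then $\theta'\uparrow\theta$. This proves (11).

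**The remaining claims.** For $\theta<1$, combining (5) with (11) gives
$$|\Lambda(\theta)-\varepsilon\theta\log(1/\theta)|\le\eta\,\theta\log(1/\theta)+\theta\log C,$$
where $C$ depends on $\eta$ but not on $\theta$. This proves the asymptotics at $0$, and positivity follows by monotonicity. The strict upper bound and the limit at infinity are Proposition 1.

Finally, $\mathrm{pmmse}_n(t)$ is nonincreasing in $n$ and is at least $\mathrm{mmse}(t)$. If $n/t\to\infty$, its exponent therefore lies between $\sup_\theta\Lambda(\theta)$ and $\Delta^2/8$, which are equal. If instead $n\le\theta t$ along a sequence $t\to\infty$, the exponent along that sequence is at most $\Lambda(\theta)<\Delta^2/8$. ∎

## Appendix A. Proof of Corollary 1

Since $\mathcal M$ is connected and analytic, the ideal $\mathcal I$ is prime. By the Jacobian criterion [21, §3.3], the matrix $J$ from the proof of Theorem 1 has rank $d-\kappa$ over the fraction field of $\mathbb R[x]/\mathcal I$. Its larger minors thus vanish on $\mathcal M$. If $\kappa<d$, some minor of order $d-\kappa$ is a nonzero analytic function on $\mathcal M$, and so vanishes only on a null set. Hence $\dim T_X=\kappa$ almost surely, and $D_n\to\kappa$.

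Next we bound the MMSE from below. Let $\tau_x$ be the projection onto the tangent space of the manifold at $x$. Let $f$ be the density and $\vec H$ the mean curvature vector, and put $\xi=\nabla_{\mathcal M}\log f+\vec H$, which is bounded. Let $v$ be a smooth compactly supported vector field on $\mathbb R^d$. Gaussian integration by parts, followed by the divergence theorem on $\mathcal M$, gives
$$\mathbb E[\tau_XN\cdot v(Y)]=\sigma\,\mathbb E[\operatorname{tr}(\tau_X\nabla v(Y))]=-\sigma\,\mathbb E[\xi(X)\cdot v(Y)].$$
Thus $\mathbb E[\tau_XN\mid Y]=-\sigma\,\mathbb E[\xi(X)\mid Y]$. It follows that $\|\mathbb E[N\mid Y]\|_2\le\sqrt{d-k}+O(\sigma)$, and so
$$t\cdot\mathrm{mmse}(t)=d-\|\mathbb E[N\mid Y]\|_2^2\ge k-O(\sigma).$$

For the upper bound, choose $r>0$ so that the nearest-point projection $\Phi$ onto $\mathcal M$ is analytic near $K=\{\operatorname{dist}(\cdot,\mathcal M)\le r\}$. Uniformly for $x\in\mathcal M$ and $|z|\le r$,
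$$\Phi(x+z)=x+\tau_xz+O(|z|^2).$$
A function analytic near a compact subset of $\mathbb R^d$ is uniformly approximable on that set by polynomials at a geometric rate [13, 14]. So there are $q_n\in\mathscr P_n^d$ with $\sup_K|q_n-\Phi|\le Ce^{-cn}$ for some $c>0$. As $K$ contains a ball, $|q_n(y)|\le C^n(1+|y|)^n$ everywhere.

Take $n=\lceil c^{-1}\log t\rceil$. The event $\{\sigma|N|\le r\}$ contributes $(k+o(1))/t$ to $\mathbb E|q_n(Y)-X|^2$. By the Cauchy–Schwarz inequality, its complement contributes at most $(Cn)^ne^{-t/C}=o(1/t)$. Thus both $t\cdot\mathrm{pmmse}_n(t)$ and $t\cdot\mathrm{mmse}(t)$ tend to $k$. The same holds for larger $n$ by monotonicity. ∎

## Appendix B. Proof of Lemma 2

Let $g(z)=q(x_j+\sigma z)-x_j$. Then $\|g(N)\|_2\le C\delta$, where $C^2=1/\min_j\mathbb P(X=x_j)$. Expand $g$ in the products of the orthonormal Hermite polynomials $h_m$. There are at most $(n+1)^d$ terms, and $\|\nabla g(N)\|_2\le\sqrt n\,\|g(N)\|_2$.

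Apply Cauchy's estimate on $|w|=\sqrt n$ to the generating function $\sum_mh_m(\zeta)w^m/\sqrt{m!}=e^{\zeta w-w^2/2}$. For $m\le n$ and complex $|\zeta|\le\sqrt n$, it gives
$$|h_m(\zeta)|\le\sqrt{m!}\,n^{-m/2}e^{3n/2}\le e^{3n/2}.$$
The Cauchy–Schwarz inequality now yields (6).

For real $s$, Cramér's inequality states that $|h_m(s)|\le1.09\,e^{s^2/4}$. It yields (7) in the same way, after minimizing over $j$. It also yields $|q(x_j)-x_j|=|g(0)|\le Cn^{d/2}\delta$. Integrating $\nabla q$ along $\gamma$ then gives (8). ∎

## Appendix C. Proof of Lemma 4

Let $g(z)=\max_i\log|z_i+\sqrt{z_i^2-1}|$, with the branches of modulus at least one. This is the extremal function of the real cube $[-1,1]^d$ [13]. Therefore every $u\in\mathscr L_\theta$ satisfies $u\le\theta g+\max_{[-1,1]^d}Q$. Since $Q$ grows quadratically, $\theta g-C\in\mathscr L_\theta$ for large $C$. This proves the growth estimate.

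We have $0\in\mathscr L_\theta$ and $\lambda\mathscr L_\theta\subset\mathscr L_{\lambda\theta}\subset\mathscr L_\theta$, because $Q\ge0$. These facts give the other inequalities.

For continuity, put $\widetilde Q(y)=\min\{Q(y),\theta\log(1+|y|)+C\}$, with $C>0$ so large that $V_\theta\le\widetilde Q$ on $\mathbb R^d$. The function $\widetilde Q$ is nonnegative and Lipschitz, and it equals $\theta\log(1+|y|)+O(1)$. Hence
$$\widetilde Q(y+w)\le\widetilde Q(y)+C\log(1+|w|)\qquad(y,w\in\mathbb R^d).$$
For $u\in\mathscr L_\theta$ and real $y,v$, the function $\zeta\mapsto u(y+\zeta v)$ is subharmonic, or identically $-\infty$, with at most logarithmic growth. The Phragmén–Lindelöf principle bounds it by a Poisson integral in the upper half-plane. Thus
$$V_\theta(y+iv)\le\frac1\pi\int_{\mathbb R}\frac{\widetilde Q(y+sv)}{1+s^2}\,ds.\tag{13}$$
For real $y$ and complex $w$, it follows that $V_\theta(y+w)\le Q(y)+\omega_0(|w|)$, where
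$$\omega_0(r)=\frac C\pi\int_{\mathbb R}\frac{\log(1+r(1+|s|))}{1+s^2}\,ds\to0\quad\text{as }r\to0.$$
So $u(\cdot+w)-\omega_0(|w|)\in\mathscr L_\theta$ whenever $u\in\mathscr L_\theta$. Taking suprema gives $V_\theta(z+w)\le V_\theta(z)+\omega_0(|w|)$ for all $z,w\in\mathbb C^d$. Hence $V_\theta$ is uniformly continuous. A continuous supremum of psh functions is psh. ∎

## Appendix D. Proof of Proposition 1

**The strict inequality.** Write a closest pair as $y_0\pm av$, with $a=\Delta/2$ and $|v|=1$. For small $\eta>0$, join the two points by the path $y_0+\zeta v$, where $\zeta$ runs along the polygon with vertices $-a,\ -a+i\eta,\ a+i\eta,\ a$. It suffices to show that $V_\theta<a^2/4$ on this path.

Where $|\operatorname{Re}\zeta|\ge a/2$, Appendix C gives $V_\theta\le a^2/16+\omega_0(\eta)$, which is enough for small $\eta$.

Now let $\zeta=s+i\eta$ with $|s|\le a/2$. For real $w$ with $|w|\le a$,
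$$\widetilde Q(y_0+wv)\le\frac{(a-|w|)^2}4\le\frac{a^2}4-\frac{a|w|}4.$$
For $|w|>a$ the left side is $O(\log(2+|w|))$. So (13) gives, uniformly in $s$,
$$V_\theta(y_0+\zeta v)\le\frac{a^2}4-\frac a{4\pi}\int_{-a}^a\frac{\eta|w|\,dw}{(w-s)^2+\eta^2}+O(\eta).$$
By symmetry take $s\ge0$. Restricting to $s\le w\le s+a/2$ shows that the integral is at least $\frac\eta2\log(1+a^2/(4\eta^2))$. This dominates $O(\eta)$ for small $\eta$. Hence $\Lambda(\theta)<a^2/2=\Delta^2/8$.

**The limit.** We first show that $V_\infty:=\sup_\theta V_\theta$ equals $Q$ on $\mathbb R^d$ and $+\infty$ elsewhere. For $\lambda>0$ and odd $m\ge3$, put $R=m/\lambda$ and
$$F(\zeta)=\frac{\sin(m\arcsin(\zeta/R))}{\lambda\zeta}.$$
The numerator is, up to sign, the Chebyshev polynomial of degree $m$ evaluated at $\zeta/R$. So $F$ is a polynomial with $F(0)=1$. For real $s$,
$$|F(s)|\le\min\{1,1/(\lambda|s|)\}\quad(|s|\le R),\qquad|F(s)|\le e^{2\lambda|s|}\quad(|s|>R).$$

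Fix $y\in\mathbb R^d$. Choose $b\ge0$ and $r>0$ such that $Q\ge b$ on the real cube of half-side $r$ centered at $y$. The value $b=0$ is always allowed, as is any $b\in[0,Q(y))$. Take $\lambda\ge e^b/r$ and set
$$u(z)=b+\sum_{i=1}^d\log|F(z_i-y_i)|.$$
Let $m$ be large. For real $z$:

- if $|z-y|_\infty\le r$, then $u(z)\le b\le Q(z)$;
- if $r<|z-y|_\infty\le R$, then $u(z)\le b-\log(\lambda r)\le0$;
- if $|z-y|_\infty>R$, then $u(z)\le b+2\lambda|z-y|_1\le Q(z)$.

Thus $u\in\mathscr L_{dm}$. Since $u(y)=b$, we get $V_\infty(y)=Q(y)$. For real $v\ne0$, letting $m\to\infty$ gives
$$V_\infty(y+iv)\ge\sum_{i:\,v_i\neq0}\log\frac{\sinh(\lambda v_i)}{\lambda v_i},$$
and the right side is unbounded as $\lambda\to\infty$.

Suppose now that $\sup_\theta\Lambda(\theta)<2c<\Delta^2/8$. The compact sets $\{V_\theta\le c\}$ decrease in $\theta$, and $S$ is finite. So one pair of distinct points of $S$ lies in a common component of $\{V_\theta\le c\}$ for every $\theta$. These components are nested, compact and connected, so their intersection is connected. The intersection contains both points and lies in $\{y\in\mathbb R^d:Q(y)\le c\}$. But this set is a disjoint union of closed balls of radius $2\sqrt c<\Delta/2$ centered at the points of $S$, which is a contradiction. ∎
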